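# Calibration Without Probabilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** I study small-stakes risk aversion when the decision-maker need not have probabilities of any kind. A favorable 50–50 bet and a background risk, whose left tail is at least exponential with scale $\sigma$, are assigned to finitely many states independently at random. I show that every complete, transitive, monotone preference over terminal wealth rejects at most a share $1/2+C/\sigma$ of the assignments, where $C$ depends on the bet but not on the preference or the number of states. The half and the rate are both sharp. If the preference is also continuous and convex, the share on which it rejects both sides of the bet vanishes uniformly as $\sigma$ grows.

> They know not how much more the half is than the whole.
>
> Hesiod

## 1 Introduction

"The old-established way of measuring a person's belief is to propose a bet," writes Ramsey (1931). On this view, someone who declines to risk \$100 for \$110 on a coin toss may have told us nothing about her attitude toward risk. She may just expect to lose.

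Rabin (2000) showed that a risk-averse expected-utility maximizer who takes the coin to be fair cannot decline this bet at all wealths without declining extremely attractive large ones. Whitmeyer (2024) shows that the conclusion disappears when her belief is subjective: rejecting one bet commits her only to rejecting plainly worse ones. This raises a broader question. Can a theory of preferences over terminal wealth account for small-stakes risk aversion once it is freed from objective probabilities?

This paper measures how far that freedom goes. I give a decision-maker (DM) a background risk and offer her a small bet, assigning the outcomes of both to states at random. She sees the assignment and may rank state-contingent wealth in any complete, transitive, monotone way. She may hold any belief or none, perceive any ambiguity, and have state-dependent tastes. There are two main results, both uniform over preferences and over the number of states.

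First, if the background risk has a heavy enough left tail, she rejects little more than **half** of the assignments of a favorable 50–50 bet. A Bayesian who is sure of the state already rejects half, so no richer theory does appreciably better. Second, if her preference is also continuous and convex, then nearly all of her rejections can be attributed to a single belief, fixed before the bet is drawn, under which she is on the wrong side of it. In particular, she almost never rejects both sides. In this setting, Whitmeyer's explanation is essentially the only one that an uncertainty-averse theory can offer.

Rabin's critique has been extended well beyond expected utility. Barberis, Huang, and Thaler (2006) and Safra and Segal (2008) use background risk to reach many non-expected-utility models, and Safra and Segal (2020) treat incomplete expected utility. The closest work is Mu, Pomatto, Strack, and Tamuz (2024), which builds on Pomatto, Strack, and Tamuz (2020). They show that a heavy-tailed background risk makes accepting a favorable bet stochastically dominant. Respecting stochastic dominance amounts to two assumptions: more money is better, and only the objective distribution matters. I keep their condition on the background risk and drop the second assumption.

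On the subjective side, Machina (2004) constructs events that event-smooth preferences treat as objective in the limit. I assume no smoothness. Dow and Werlang (1992) show how ambiguity leads a DM to refuse both sides of a bet, and my second result bounds how often this survives background risk. Echenique and Pourbabaee (2024) also study random perturbations with many states, in a risk-sharing problem.

But can't an ambiguity-averse DM refuse both sides of a particular coin, whatever unrelated risks she bears? She can. The theorems count assignments and say nothing about any one of them. They show that such an explanation depends on the particular events used, and does not survive random assignment. Are the required risks realistic? The constant in the general theorem may be large, but Section 5 gives explicit bounds in leading cases. If the chance of winning Rabin's bet is 51%, a Laplace background risk with a standard deviation of about \$3,500 caps the rejection rate at one half.

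## 2 The Formal Setting

There are $n$ states, $\Theta=\{1,\dots,n\}$. An act $x\in\mathbb R^n$ specifies terminal wealth in each. For a scalar $c$, the act $x+c$ adds $c$ in every state, and $\Delta$ is the set of beliefs on $\Theta$.

**Definition 2.1.** A **Monotone Preference** is a complete and transitive Borel relation $\succeq$ on $\mathbb R^n$ such that $x\ge y$ implies $x\succeq y$. It is **Convex** if its upper contour sets are convex.

Any other holdings that the DM has, however they vary with the state, can be absorbed into $\succeq$.

**Definition 2.2.** A distribution $F$ on $\mathbb R$ has **Size at Least $\sigma$** if it has a density $f$ such that $\exp(-x/\sigma)f(x)$ is nonincreasing.

This is the exponential size of Mu et al. (2024). Laplace and logistic distributions with scale $\sigma$ qualify.

Fix a bounded, mean-zero distribution $G$ and a premium $\varepsilon>0$. In each state we draw a background wealth $w_\theta\sim F$ and a payoff $g_\theta\sim G$, all independently. The DM sees the vectors $w$ and $g$. The **bet** is $g+\varepsilon$, and its **other side** is $-g+\varepsilon$. She **rejects** a bet $r$ if $w\succ w+r$. A 50–50 bet to gain $\alpha$ or lose $\beta<\alpha$ has $g_\theta=\pm(\alpha+\beta)/2$ and $\varepsilon=(\alpha-\beta)/2$.

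The probability $\mathbb P$ refers only to our draw of $(w,g)$. It plays no part in the DM's ranking.

**Theorem 2.3.** *There is a constant $C$, depending only on $G$ and $\varepsilon$, such that for every $n$, every $\sigma>0$, every $F$ of size at least $\sigma$, and every monotone preference,*
$$\mathbb P(w\succ w+g+\varepsilon)\le \mathbb P(w-g+\varepsilon\succ w)+\frac C\sigma. \tag{1}$$
*Hence the rejection probabilities of the two sides sum to at most $1+C/\sigma$. If $G$ is symmetric, the bet is rejected with probability at most $1/2+C/(2\sigma)$.*

**Theorem 2.4.** *For every $\delta>0$ there is a $\bar\sigma$, depending only on $G$, $\varepsilon$, and $\delta$, with the following property. For every $n$, every $F$ of size at least $\bar\sigma$, and every continuous, convex, monotone preference, there is a Borel map $w\mapsto\mu_w\in\Delta$ such that, with probability at least $1-\delta$,*
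$$\mu_w\cdot g\ge0\ \Rightarrow\ w+g+\varepsilon\succeq w,\qquad\text{and}\qquad \mu_w\cdot g\le0\ \Rightarrow\ w-g+\varepsilon\succeq w.$$
*In particular, both sides are rejected with probability at most $\delta$.*

The map $\mu$ may depend on the preference and on $F,G,\varepsilon,\delta$, but not on the realized $g$. For Rabin's bet, the theorem says that, outside an event of probability $\delta$, the DM refuses to bet on an event only if $\mu_w$ deems it less likely than not.

The heart of both results is that $n$ does not appear in the bounds. As $n$ grows, the fraction of states with a given background and payoff converges to its value under $F\times G$. So, if the states are objectively equally likely, large $n$ is the case in which the DM faces the objective problem of Mu et al. It is also the case in which $w$ and $w+g$ can have nearly singular distributions, so that a comparison in total variation is useless.

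Here is the idea behind Theorem 2.3. If the pairs $(w,w+g)$ and $(w-g,w)$ had the same distribution, (1) would be immediate. They do not. We spend the premium on making their marginals agree. What remains is a discrepancy of order $1/\sigma$ in each state, which circulates around short cycles. An arbitrary comparison can add up these discrepancies across states. We show that a *transitive* one cannot.

**Remark 2.5.** The following examples delimit the theorems. Each uses a 50–50 bet $r$ to gain $\alpha$ or lose $\beta<\alpha$.

1. *The half and the rate are sharp.* Let $n=2$, let $-w_\theta$ be exponential with mean $\sigma$, and let the DM maximize $\min\{x_1,x_2\}$. She rejects if the poorer state loses, or if only the richer state loses and the gap between them is below $\beta$. The gap is exponential with mean $\sigma$, so she rejects with probability $\frac12+\frac14(1-\exp(-\beta/\sigma))$.

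2. *Transitivity is needed.* Let $H$ be positive, bounded, and strictly decreasing, and let $\phi(s,t)=\operatorname{sgn}(s-t)H(\min\{s,t\})$. In the manner of Loomes and Sugden (1982), say that $x\succeq y$ if $\sum_\theta\phi(x_\theta,y_\theta)\ge0$. This relation is complete, and $\phi$ is nondecreasing in $s$. Yet $\mathbb E\phi(w_\theta+r_\theta,w_\theta)=\frac12\mathbb E[H(w_\theta)-H(w_\theta-\beta)]<0$. For every $F$, the rejection probability tends to one as $n\to\infty$.

3. *Convexity is needed in Theorem 2.4.* Let $M=(\alpha+\beta)/2$, and let the DM maximize $x_1+x_2+D(x)$, where $D(x)$ is the distance from $x_1-x_2$ to $4M\mathbb Z$. When $g_1=-g_2$, either side turns $D$ into $2M-D$, so she rejects both if $D(w)>M+\varepsilon$. With a Laplace background, the probability of this event tends to $(M-\varepsilon)/(4M)>0$ as $\sigma\to\infty$.

## 3 Proof of Theorem 2.3

We use two lemmas, proved in Appendix A. The first reduces the background risk to an exponential one. The second is where transitivity enters.

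**Lemma 3.1.** *If $F$ has size at least $\sigma$, then $F$ is the distribution of $z-\sigma v$, where $v$ is exponential with mean one and $z$ is independent of $v$.*

**Lemma 3.2.** *For every integer $\bar\ell\ge2$ there is a $K$ with the following property. Let $X$ be uniform on $\mathbb Z_{\ell_1}\times\dots\times\mathbb Z_{\ell_m}$, where $m$ is arbitrary and $2\le\ell_i\le\bar\ell$. Let $\xi_1,\dots,\xi_m\in\{0,1\}$ be independent of each other and of $X$, with $\mathbb P(\xi_i=1)=p_i$. For any real functions $A$ and $B$ on this group, $\Phi(p):=\mathbb P\big(A(X)>B(X+\xi)\big)$ satisfies*
$$\left|\Phi(p)-\Phi(\tfrac12,\dots,\tfrac12)\right|\le K\max_i|p_i-\tfrac12|.$$

**Step 1: Moving to a lattice.** Set $h=\varepsilon/3$, $\tau=h/\sigma$, and $\rho=\exp(\tau)$. By enlarging $C$, it suffices to treat $\tau$ below a threshold that depends only on $G$ and $\varepsilon$.

Write $w_\theta=z_\theta-\sigma v_\theta$. The integer and fractional parts of $\sigma v_\theta/h$ are independent. Condition on $z$ and the fractional parts, absorb them into the preference, and measure money in units of $h$. Then $\varepsilon=3$, and the $w_\theta$ are independent with distribution
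$$\pi(x)=(1-\rho^{-1})\rho^{x},\qquad x=0,-1,-2,\dots$$
Note that $\sum_{y\le x}\pi(y)=\rho^x$.

Round each $g_\theta$ at random to an adjacent integer, preserving its mean, and add an independent uniform draw from $\{-1,0,1\}$. Call the result $s_\theta$ and its distribution $k$. Then $|s_\theta-g_\theta|\le2$, and $k$ has mean zero and support in some $[-L,L]$ with $L$ an integer. There is also an integer $d\ge0$ with $k(d),k(d+1)>0$. All implied constants below depend only on $k$.

Given a distribution $\nu$ on $\mathbb Z^2$, draw pairs $(a_\theta,b_\theta)$ independently from $\nu$ and define
$$Q_\nu(i,j):=\mathbb P(a+i\succ b+j).$$
Let $\lambda$ be the distribution of $(w_\theta,\min\{w_\theta+s_\theta,0\})$, and let $\Gamma$ be its support. For $(x,y)\in\Gamma$, we have $|x-y|\le L$, and $\lambda(x,y)/\pi(x)$ is bounded above and away from zero. Since $g+3\ge s+1$, monotonicity gives
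$$\mathbb P(w\succ w+g+3)\le Q_\lambda(0,1). \tag{2}$$

**Step 2: The other side of the bet.** The distribution $\lambda$ is the image of the weights $q(x,t)=\pi(x)k(t)$ under the map $(x,t)\mapsto(x,\min\{x+t,0\})$. Let $\lambda'$ be the image of
$$q'(x,t):=\begin{cases}\pi(x+t)k(t)&\text{if }x+t\le0,\\ c\,\pi(x)k(t)&\text{if }x+t>0,\end{cases}\qquad x\le 0,$$
where $c$ makes the total weight one.

Because $k$ has mean zero, for $x\le-L$,
$$\sum_{y\le x}\sum_t(q'-q)(y,t)=\rho^x\Big(\sum_tk(t)\rho^t-1\Big)=O(\tau^2\rho^x)=O(\tau\pi(x)). \tag{3}$$
There are boundedly many pairs $(x,t)$ with $x>-L$, $x+t\le0$, and $k(t)>0$. On each, $q'-q=O(\tau\pi(0))$. The pairs with $x+t>0$ have $q$-weight at least $\pi(0)k(d+1)$. Hence $c=1+O(\tau)$, and so $\lambda'=(1+O(\tau))\lambda$ on $\Gamma$.

Now compare $\lambda'$ with the distribution of $(w_\theta-s_\theta,w_\theta)$. The part of the latter on which $w_\theta-s_\theta\le0$ is exactly the image of the first line of $q'$. The rest of it has a positive first coordinate and a nonpositive second one. The rest of $\lambda'$ has a nonpositive first coordinate and a second coordinate of zero. We can therefore couple $(a',b')\sim\lambda'$ with $(w,s)$, state by state, so that $a'\le w-s$ and $b'\ge w$. Since $-g+3\ge-s+1$,
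$$Q_{\lambda'}(1,0)\le\mathbb P(w-g+3\succ w). \tag{4}$$

**Step 3: Matching the marginals.** Let
$$D_1(x)=(\lambda-\lambda')(a\le x),\qquad D_2(x)=(\lambda-\lambda')(b\le x).$$
By (3) and the estimate $\lambda'=(1+O(\tau))\lambda$, we have $D_1(x)=O(\tau\pi(x))$ for all $x\le0$. The events $\{a\le x\}$ and $\{b\le x\}$ differ in boundedly many points of $\Gamma$, all near $(x,x)$. So the same estimate holds for $D_2$.

Starting from $\lambda'$, make two transfers of signed mass for each $x\le-1$:

- move $D_1(x)$ from $(x+1,y)$ to $(x,y)$, where $y=\min\{x+d+1,0\}$;
- move $D_2(x)$ from $(x-d,x+1)$ to $(x-d,x)$.

All of these points belong to $\Gamma$, and each takes part in boundedly many transfers. For small $\tau$, therefore, every transfer can be paid out of the original mass of $\lambda'$, so no mass moves twice. The resulting distribution $\lambda''$ has the same marginals as $\lambda$ and satisfies $\lambda''=(1+O(\tau))\lambda$. As no mass moves by more than one unit,
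$$Q_{\lambda''}(0,1)\le Q_{\lambda'}(1,0). \tag{5}$$

**Step 4: Cycles.** View $\Gamma$ as the edge set of a bipartite graph on two copies of $\{0,-1,\dots\}$. The edges
$$(x,\min\{x+d,0\})\quad\text{and}\quad(x,\min\{x+d+1,0\}),\qquad x\le0,$$
form a spanning tree $T$. It is a one-way infinite path ending at the right-hand vertex $0$, with $d+1$ leaves attached there.

Each edge $e=(x_e,y_e)\notin T$ closes a unique cycle with $T$. Its length is $2\ell_e$, where $2\le\ell_e\le\bar\ell=O(1)$, and its vertices lie within $O(1)$ of $x_e$. Let $\chi_e$ alternate between $+1$ and $-1$ around this cycle, with $\chi_e(e)=1$. Then
$$\lambda''-\lambda=\sum_{e\notin T}(\lambda''-\lambda)(e)\,\chi_e .$$
Indeed, the difference of the two sides is supported on $T$ and sums to zero at every vertex. Removing leaves one at a time shows that it vanishes.

Let $U_e(p)$ put mass $p/\ell_e$ on each positive edge of the cycle and $(1-p)/\ell_e$ on each negative edge. Every edge lies on boundedly many of the cycles. So there is a constant $\kappa>0$ such that, with $m_e=\kappa\pi(x_e)$, the measure $\lambda_0:=\lambda-\sum_em_eU_e(\frac12)$ is nonnegative. Consequently,
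$$\lambda=\lambda_0+\sum_em_eU_e(\tfrac12),\qquad \lambda''=\lambda_0+\sum_em_eU_e(p_e),$$
where
$$p_e=\tfrac12+\frac{\ell_e\,(\lambda''-\lambda)(e)}{m_e}=\tfrac12+O(\tau).$$

Both distributions can thus be sampled in two stages, with a common first stage. It selects either a pair according to $\lambda_0$, or a cycle $e$ with probability $m_e$. Condition on the first stage in every state.

Where a cycle was selected, label its left and right vertices by $\mathbb Z_{\ell_e}$ so that its negative edges are $(j,j)$ and its positive edges are $(j,j+1)$. In the notation of Lemma 3.2, $a$ is now a function of $X$, and $b$ is a function of $X+\xi$. Only finitely many acts $a$ and $b+1$ can arise. By completeness and transitivity, a utility function represents $\succeq$ on them. The event $\{a\succ b+1\}$ therefore has the form $\{A(X)>B(X+\xi)\}$. Applying Lemma 3.2 and averaging over the first stage,
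$$|Q_\lambda(0,1)-Q_{\lambda''}(0,1)|=O(\tau). \tag{6}$$

Combining (2), (6), (5), and (4), in that order, gives (1). The remaining claims follow because $w-g+\varepsilon\succ w$ and $w\succ w-g+\varepsilon$ are disjoint events. ∎

## 4 Proof of Theorem 2.4

We describe the preference by a family of beliefs, as in Cerreia-Vioglio et al. (2011), and sort them into two kinds. Diffuse beliefs almost never cause a rejection, by concentration of measure. Concentrated beliefs are controlled by Theorem 2.3.

Fix $\delta\in(0,1)$. We obtain a total error of $14\delta$, which suffices. Choose $\sigma_0\ge\varepsilon$ large enough that, for both signs,
$$\mathbb E\exp\big(-(\pm g_\theta+\varepsilon/2)/\sigma_0\big)\le1. \tag{7}$$
Set $\gamma=\varepsilon\delta/(4\sigma_0)$ and $\eta=\gamma\delta\varepsilon/3$. Let $F$ have size at least $\sigma\ge\sigma_0$. It then also has size at least $\sigma_0$.

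**Step 1: Finitely many beliefs.** Let $V:\mathbb R^n\to(0,1)$ be a continuous representation of $\succeq$. For each rational $c\in(0,1)$, the set $\{V\ge c\}$ is closed, convex, and upward closed. Its complement is therefore a countable union of half-spaces $\{x:\nu\cdot x<t\}$ with $\nu\in\Delta$. To each such half-space attach the function $\varphi$ that equals $c$ below $t$ and $1$ elsewhere. Enumerating them all gives $V(x)=\inf_j\varphi_j(\nu_j\cdot x)$. Define
$$V_N(x):=\min_{j\le N}\psi_j(\nu_j\cdot x),\qquad \psi_j(t):=\varphi_j(t)+t/N.$$
Each $\psi_j$ is strictly increasing and unbounded in both directions, and $V_N\to V$ pointwise. Fix $N$ so large that, for each side of the bet, the probability that $V$ rejects it while $V_N$ does not is at most $\delta$.

Call $j\le N$ *concentrated* if $\|\nu_j\|_2\ge\gamma$, and *diffuse* otherwise. Let $V_c$ and $V_d$ be the minima over the two classes. A rejection by $V_N$ is a rejection by $V_c$ or by $V_d$. Let $\mu_w:=\nu_j$, where $j$ is the first concentrated index attaining $V_c(w)$. Then
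$$\mu_w\cdot y<0\ \Rightarrow\ V_c(w+y)<V_c(w). \tag{8}$$
If a class is empty, skip its step below. If no index is concentrated, choose $\mu_w$ to be any constant belief. We treat the side $g+\varepsilon$, as the other is identical.

**Step 2: Diffuse beliefs.** By Lemma 3.1, write $w=z-\sigma_0v$ and condition on $z$. By (7), for every $t$,
$$\mathbb P(-\sigma_0v_\theta+g_\theta+\varepsilon/2\le t)\le\min\{1,\exp(t/\sigma_0)\}=\mathbb P(-\sigma_0v_\theta\le t). \tag{9}$$
This is the dominance observed by Mu et al. (2024). As the draws are independent across states, $V_d(w+g+\varepsilon)$ first-order stochastically dominates $V_d(w+\varepsilon/2)$.

Choose $t$ with $\mathbb P(V_d(w)>t)\le\delta\le\mathbb P(V_d(w)\ge t)$. Then
$$\mathbb P\big(V_d(w)>V_d(w+g+\varepsilon)\big)\le\delta+\mathbb P\big(V_d(w+\varepsilon/2)<t\big).$$
Let $t_j=\inf\{y:\psi_j(y)\ge t\}$, and let $J(x)=\min_j(\nu_j\cdot x-t_j)$, the minimum being over diffuse $j$. If $V_d(w)\ge t$, then $J(w)\ge0$. If $V_d(w+\varepsilon/2)<t$, then $J(w)\le-\varepsilon/2$.

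The Poincaré inequality for independent mean-one exponentials states that $\operatorname{Var}\phi(v)\le4\,\mathbb E\|\nabla\phi(v)\|_2^2$ for Lipschitz $\phi$ (see Bobkov and Ledoux, 1997). Since $J$ is $\gamma$-Lipschitz,
$$(\varepsilon/2)^2\,\mathbb P(J(w)\ge0)\,\mathbb P(J(w)\le-\varepsilon/2)\le\operatorname{Var}J(w)\le4\sigma_0^2\gamma^2=\varepsilon^2\delta^2/4.$$
Hence $\mathbb P(J(w)\le-\varepsilon/2)\le\delta$, and $V_d$ rejects with probability at most $2\delta$.

**Step 3: Concentrated beliefs.** Let $\zeta_\theta$ be independent and uniform on $[-\varepsilon/2,\varepsilon/2]$, and put $\tilde g=g+\zeta$. Let $\mathcal E$ be the event that $V_c(w)>V_c(w+\tilde g+\eta)$. By (8),
$$\{\mu_w\cdot\tilde g<-\eta\}\subseteq\mathcal E\quad\text{and}\quad\{V_c(w-\tilde g+\eta)>V_c(w)\}\subseteq\{\mu_w\cdot\tilde g\le\eta\}.$$
Apply Theorem 2.3 to $V_c$, with payoff $\tilde g$ and premium $\eta$. It gives $\mathbb P(\mathcal E)\le\mathbb P(\mu_w\cdot\tilde g\le\eta)+C/\sigma$, where $C$ depends only on $G$, $\varepsilon$, and $\delta$. Subtracting $\mathbb P(\mu_w\cdot\tilde g<-\eta)$,
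$$\mathbb P(\mathcal E,\ \mu_w\cdot\tilde g\ge-\eta)\le\mathbb P(|\mu_w\cdot\tilde g|\le\eta)+C/\sigma. \tag{10}$$

Every hyperplane section of the unit cube has volume at most $\sqrt2$ (Ball, 1986). So, given $(w,g)$, the density of $\mu_w\cdot\zeta$ is at most $\sqrt2/(\varepsilon\gamma)$. The first term on the right of (10) is thus at most $2\sqrt2\,\eta/(\varepsilon\gamma)\le\delta$. The second is at most $\delta$ once $\sigma\ge C/\delta$.

Finally, suppose that $V_c$ rejects $g+\varepsilon$ although $\mu_w\cdot g\ge0$. Then $\mathcal E$ occurs, because $\tilde g+\eta\le g+\varepsilon$. With conditional probability at least $1/2$, we also have $\mu_w\cdot\zeta\ge0$, and hence $\mu_w\cdot\tilde g\ge0$. By (10), the supposition has probability at most $4\delta$.

The three steps cost $7\delta$ for each side. ∎

## 5 When a Modest Background Risk Is Enough

We finish with two cases in which the bounds are explicit. The *riskiness* $R$ of a favorable bet $r$ is the positive solution of $\mathbb E\exp(-r_\theta/R)=1$ (Aumann and Serrano, 2008). For bounded bets with objective probabilities, a background of size $R$ forces acceptance (Mu et al., 2024). For two familiar families of bets, $R$ is also the exact threshold without probabilities.

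**Proposition 5.1.** *Let the $r_\theta$ be independent of each other and of $w$, with a common distribution. Suppose that it is either normal with positive mean, or equal to $\beta>0$ with probability $p\in(\frac12,1)$ and $-\beta$ otherwise.*

1. *If $F$ has size at least $R$, then for every $n$, every monotone preference rejects $r$ with probability at most $1/2$.*
2. *If $\sigma<R$, there are an $F$ of size at least $\sigma$ and risk-averse expected-utility maximizers who reject $r$ with probability tending to one as $n\to\infty$.*

*Proof.* In both cases the distribution $k$ of $r_\theta$ satisfies $k(-dx)=\exp(-x/R)\,k(dx)$ for $x>0$. We thin the gains in the manner of Hastings (1970). If $r_\theta\le0$, let $b_\theta=w_\theta+r_\theta$. If $r_\theta>0$, let $b_\theta=w_\theta+r_\theta$ with probability
$$\exp(-r_\theta/R)\,\frac{f(w_\theta+r_\theta)}{f(w_\theta)}\le1,$$
and let $b_\theta=w_\theta$ otherwise. The mass moving up from $y$ to $y+x$ is then $f(y+x)\,dy\,k(-dx)$, which equals the mass moving back down. So $(w,b)$ and $(b,w)$ have the same distribution. As $b\le w+r$, we get $\mathbb P(w\succ w+r)\le\mathbb P(w\succ b)\le1/2$.

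For the second part, let $-w_\theta$ be exponential with mean $\sigma$. Give the DM the uniform belief and utility $-\exp(-ax)$, where $1/R<a<1/\sigma$. Then $\mathbb E\exp(-aw_\theta)<\infty$ and $\mathbb E\exp(-ar_\theta)>1$. The law of large numbers finishes the proof. ∎

For the two-point bet, $R=\beta/\log(p/(1-p))$. A 55% chance of winning \$100 rather than losing it has $R\approx\$498$. At 51%, $R$ is just under \$2,500, and by monotonicity the bound also covers a gain of \$110. This is the figure behind the example in the introduction.

The second case concerns convex preferences without wealth effects. These include maxmin expected utility with any set of priors and a linear or constant-absolute-risk-aversion concave utility.

**Proposition 5.2.** *Let $\succeq$ be represented by a concave, nondecreasing $V$ with $V(x+c)=V(x)+c$. If $|g_\theta|\le M$ and $F$ has size at least $\sigma$, then both sides are rejected with probability at most $M^2/(2\varepsilon\sigma)$.*

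*Proof.* Write $w=z-\sigma v$ and condition on $z$. Since $V$ is Lipschitz, $V(w)$ is then integrable. Hoeffding's lemma gives $\mathbb E\exp(\mp g_\theta/\sigma)\le\exp(M^2/(2\sigma^2))$. As in (9), it follows that $\mathbb EV(w\pm g)+M^2/(2\sigma)\ge\mathbb EV(w)$.

The spread $2V(w)-V(w+g)-V(w-g)$ therefore has mean at most $M^2/\sigma$. It is nonnegative by concavity, and it exceeds $2\varepsilon$ whenever both sides are rejected. Apply Markov's inequality. ∎

For Rabin's bet, this bound is $\$1{,}102.50/\sigma$. I do not know whether, for 50–50 bets and arbitrary monotone preferences, a background only slightly larger than $R$ already brings the rejection rate close to one half.

## A Completion of Theorem 2.3's Proof

*Proof of Lemma 3.1.* The function $\exp(-x/\sigma)f(x)$ is nonincreasing, and it vanishes at $+\infty$ because $f$ is integrable. So it equals $\Lambda((x,\infty))$ almost everywhere, for some measure $\Lambda$. Thus
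$$f(x)=\int\frac1\sigma\exp\Big(\frac{x-z}\sigma\Big)\mathbf 1\{x<z\}\;\sigma\exp(z/\sigma)\,\Lambda(dz).$$
Integrating over $x$ shows that $\sigma\exp(z/\sigma)\Lambda(dz)$ is a probability measure. Take it as the distribution of $z$. ∎

The proof of Lemma 3.2 uses hypercontractivity, which is also central to quantitative work on transitivity in voting (Mossel, 2012, uses its reverse form). Let $N_u$ be the operator that keeps each coordinate with probability $u$ and resamples it uniformly otherwise. On any product of uniform spaces with at most $\bar\ell$ points each, and for $1<q<2$,
$$\|N_u\phi\|_2\le\|\phi\|_q\qquad\text{whenever}\qquad 0\le u\le\sqrt{q-1}\;\bar\ell^{\,1/2-1/q}. \tag{11}$$
This is the General Hypercontractivity Theorem in O'Donnell (2014, Chapter 10). We pass from product sets to the event $\{A>B\}$ by the dyadic decomposition familiar from Christ and Kiselev (2001).

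*Proof of Lemma 3.2.* Let $\omega=\max_i|p_i-\frac12|$. By taking $K\ge4$, we may assume that $\omega\le1/4$.

**Product sets.** Define $T_p\phi(x)=\mathbb E\phi(x+\xi)$, and write $T$ for the operator with every $p_i=\frac12$. The character indexed by $(j_1,\dots,j_m)$ is an eigenfunction of $T_p$, with eigenvalue
$$\prod_{l=1}^m\big(1-p_l+p_l\exp(2\pi\mathrm i\,j_l/\ell_l)\big).$$
A factor with $j_l=0$ equals one. Any other factor has squared modulus
$$1-4p_l(1-p_l)\sin^2(\pi j_l/\ell_l)\le1-\tfrac34\sin^2(\pi/\bar\ell)=:u^4<1,$$
and it differs from the corresponding factor for $T$ by at most $2\omega$.

Suppose that exactly $t$ of the $j_l$ are nonzero. Changing one factor at a time, the eigenvalues of $T_p$ and $T$ differ by at most
$$2\omega\,t\,u^{2(t-1)}\le K_1\omega\,u^t,\qquad K_1:=\max_{t\ge1}2tu^{t-2}<\infty.$$
The eigenvalue of $N_u$ on the same character is $u^t$. Since $u<1$, we can choose $q\in(1,2)$, depending only on $\bar\ell$, for which (11) applies. By Parseval's identity,
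$$\|(T_p-T)\phi\|_2\le K_1\omega\|N_u\phi\|_2\le K_1\omega\|\phi\|_q.$$
Write $|S|$ for the uniform measure of a set $S$. By Cauchy–Schwarz, for any sets $S$ and $S'$, replacing $p$ by $(\frac12,\dots,\frac12)$ changes $\mathbb P(X\in S,\ X+\xi\in S')$ by at most
$$K_1\omega\,|S|^{1/2}\,|S'|^{1/q}. \tag{12}$$

**The ranking.** Take an interval $I$ that contains a value of $B$. Let $c$ be a value of $B$ that is a median of $B(X)$ conditional on $B(X)\in I$. Put $I^-=I\cap(-\infty,c)$ and $I^+=I\cap(c,\infty)$. The triangle $\{(y,y')\in I\times I:y>y'\}$ is the disjoint union of the two rectangles
$$I^+\times(I^-\cup\{c\})\qquad\text{and}\qquad\{c\}\times I^-$$
and the corresponding triangles for $I^-$ and $I^+$.

Start with $I=\mathbb R$ and iterate, discarding intervals that contain no value of $B$. Each split removes a value of $B$, so the process ends. It partitions the event $\{A(X)>B(X+\xi)\}$ into product events, two for each interval $I$. Both have $S\subseteq A^{-1}(I)$ and $S'\subseteq B^{-1}(I)$.

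The intervals at depth $t$ are disjoint, and each has $|B^{-1}(I)|\le2^{-t}$. By (12) and Cauchy–Schwarz, their total contribution to $|\Phi(p)-\Phi(\frac12,\dots,\frac12)|$ is at most
$$2K_1\omega\,2^{-t(1/q-1/2)}\sum_I|A^{-1}(I)|^{1/2}\,|B^{-1}(I)|^{1/2}\le2K_1\omega\,2^{-t(1/q-1/2)}.$$
Because $q<2$, these bounds sum over $t\ge0$ to at most $K\omega$, where $K$ depends only on $\bar\ell$. ∎
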